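\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[comma,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\bX}{{\boldsymbol{X}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\ba}{{\boldsymbol{\alpha}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\bg}{{\boldsymbol{\gamma}}}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bI}{{\boldsymbol{\mathcal{I}}}}
\newcommand{\cL}{{\mathcal{L}}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title{A Direct Convergence Proof for Iterative Thresholding in Generalized Linear Models with Grouped Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

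\begin{abstract}
Iterative thresholding fits generalized linear models under group penalties that may be nonconvex or discrete. She (2012) showed that, for arbitrary threshold functions and a suitably scaled design, the iteration decreases the penalized criterion and its limit points are fixed points. Existing arguments first show that thresholding solves an auxiliary minimization problem and then study that problem. This paper gives a short proof in which nothing is minimized. After the inverse threshold function is reset at one point, the descent inequality follows from one integral of a monotone function, the Cauchy--Schwarz inequality and Taylor's formula. No lemma, surrogate function, subdifferential or case distinction is needed. The descent constant in the original statement lacks a factor $1/2$; the corrected constant is proved and shown to be sharp.
\end{abstract}

\section{Introduction}
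\label{sec:intro}

Penalized likelihood is a standard way to select predictors in high dimensions. When the predictors come in groups, the penalty is placed on the Euclidean norms of the coefficient blocks, as in the group LASSO \citep{Yuan}. The group thresholding-based iterative selection procedure (group TISP) of \citet{She12} fits such models by alternating a gradient step with blockwise thresholding. Its convergence guarantee, Theorem 2.1 of that paper,\footnote{Statements and numbering from \citet{She12} refer to arXiv:0911.5460.} is general in four respects:
\begin{enumerate}\itshape
\item The threshold functions may have jumps and flat pieces, and may differ between groups.
\item The groups have any sizes, and no orthogonality is required.
\item The penalties may be discontinuous, like $l_0$ and $l_0+l_2$.
\item The Fisher information need only be bounded along the path of the iterates, and the allowed bound improves with the regularity of the thresholding.
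\end{enumerate}

Two lines of earlier work are relevant. The first uses surrogate functions. \citet{Daub} analyzed iterative soft-thresholding in this way, \citet{She09} treated general rules in Gaussian models, and \citet{She12} added groups and generalized linear models (GLMs). \citet{She21} placed these algorithms in a framework of Bregman surrogates. The starting point is that thresholding solves a penalized least-squares problem; see also \citet{Ant}.

The second line uses proximity operators. \citet{Bay15} constructed weakly convex penalties from monotone scalar maps, and \citet{GN} characterized the proximity operators of nonconvex penalties. \citet{Bay16} and \citet{Hur} analyzed proximal gradient descent with a weakly convex penalty. The descent argument of \citet{Hur} is brief, but it assumes that the update is the proximity operator of such a penalty. For group TISP, verifying this is most of the work.

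This paper proves the theorem, with all of points 1--4, directly from the monotonicity of the threshold functions. The contribution is the proof, and Section \ref{sec:comp} says which of its ingredients are borrowed. One correction to the statement is unavoidable. \citet{She12} states a decrease of at least $C$ times the squared step length, with $C$ as in \eqref{eq:C} below, while the proof given there yields $C/2$. The version with $C$ is false (Example \ref{ex:firm}). We prove the version with $C/2$, which cannot be improved. The scaling condition and the conclusion on limit points are unchanged.

Section \ref{sec:main} states the theorem and gives examples. Section \ref{sec:comp} compares the proofs, and Section \ref{sec:concl} concludes. The whole proof is in Appendix \ref{app}.

\section{Descent of the Penalized Log-likelihood Criterion}
\label{sec:main}

Let $y_1,\ldots,y_n$ be independent responses from a natural exponential family with cumulant function $b$ and canonical link. The design $\bX=[\bx_1,\ldots,\bx_n]^T=[\bX_1,\ldots,\bX_K]\in\mathbb R^{n\times p}$ is split into $K$ disjoint groups of columns, and $\bb_k$ denotes the $k$th block of $\bb\in\mathbb R^p$. Up to a constant, the log-likelihood is $L(\bb)=\sum_i\{y_i\bx_i^T\bb-b(\bx_i^T\bb)\}$. With $\mu_i(\bb)=b'(\bx_i^T\bb)$, the score and the Fisher information are
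\[
\nabla L(\bb)=\bX^T(\by-\bmu(\bb)),\qquad
\bI(\bb)=-\nabla^2L(\bb)=\bX^T\mathrm{diag}\{b''(\bx_i^T\bb)\}\bX .
\]
(If $b$ is defined only on an open interval, all coefficient vectors are understood to lie in the open convex domain of $L$.) The criterion is
\begin{equation}
F(\bb)=-L(\bb)+\sum_{k=1}^K P_k(\|\bb_k\|_2).
\label{eq:F}
\end{equation}
The regularization parameters $\lambda_k$ stay fixed, so we omit them from the notation.

\subsection{Threshold functions and $\Theta$-estimators}

The notions in this subsection are those of \citet{She12}.

\begin{definition}[Threshold function]
A function $\Theta:\mathbb R\to\mathbb R$ is a threshold function if it is odd and nondecreasing, tends to $\infty$ at $\infty$, and satisfies $0\le\Theta(t)\le t$ for $t\ge0$.
\end{definition}

For $u\ge0$ put $\Theta^{-1}(u)=\sup\{t:\Theta(t)\le u\}$. This function is finite and nondecreasing, and $\Theta^{-1}(u)\ge u$ because $\Theta(u)\le u$. Let $\cL_\Theta$ be any real number with
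\begin{equation}
(\Theta^{-1})'(u)\ge1-\cL_\Theta\quad\text{for almost every }u>0.
\label{eq:slope}
\end{equation}
The value $\cL_\Theta=1$ is always allowed. A vector $\ba$ is thresholded through its length: $\vec\Theta(\ba)=\Theta(\|\ba\|_2)\,\ba^\circ$, where $\ba^\circ=\ba/\|\ba\|_2$ for $\ba\ne\boldsymbol0$ and $\boldsymbol0^\circ=\boldsymbol0$.

Given threshold functions $\Theta_1,\ldots,\Theta_K$, group TISP is the iteration $\bb^{(j+1)}=T(\bb^{(j)})$, where
\begin{equation}
T(\bb)_k=\vec\Theta_k(\bz_k(\bb)),\qquad \bz(\bb)=\bb+\nabla L(\bb).
\label{eq:T}
\end{equation}
A fixed point of $T$ is called a \emph{group $\Theta$-estimate}. The penalties associated with $\Theta_k$ are all functions of the form
\begin{equation}
P_k(\theta)=P_k(0)+\int_0^{|\theta|}(\Theta_k^{-1}(u)-u)\rd u+q_k(\theta),
\label{eq:P}
\end{equation}
where $q_k\ge0$ and $q_k$ vanishes on the range of $\Theta_k$. Suitable choices of $q_k$ produce the $l_0$ and $l_0+l_2$ penalties.

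\begin{theorem}[\citealp{She12}, with the constant corrected]
\label{thm}
Take any threshold functions $\Theta_k$, any penalties \eqref{eq:P} and any starting point $\bb^{(0)}$. Let $\rho$ be the supremum of $\|\bI(\bxi)\|_2$ over $\bxi=\vartheta\bb^{(j)}+(1-\vartheta)\bb^{(j+1)}$ with $0<\vartheta<1$ and $j\ge1$, and suppose that
\begin{equation}
C=\max\Big(1,\,2-\max_{1\le k\le K}\cL_{\Theta_k}\Big)-\rho\ \ge\ 0.
\label{eq:C}
\end{equation}
Then
\begin{equation}
F(\bb^{(j)})-F(\bb^{(j+1)})\ge\frac C2\,\|\bb^{(j)}-\bb^{(j+1)}\|_2^2,\qquad j=1,2,\ldots
\label{eq:descent}
\end{equation}
If $C>0$, then every limit point $\bb^*$ of the iterates is a group $\Theta$-estimate, provided that each $\vec\Theta_k$ is continuous at $\bz_k(\bb^*)$.
\end{theorem}

The proof is given in Appendix \ref{app}. The last proviso is not a new hypothesis. \citet{She12} assumes throughout that no thresholded quantity falls on a discontinuity, and applies this at the iterates and at the limit point; \citet[Appendix A]{She13} spell the assumption out in that form. Here it is needed only at the limit point.

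\subsection{Concrete examples}

The first two examples show that the factor $1/2$ and the continuity proviso are both necessary. They use the Gaussian model $b(t)=t^2/2$ with $n=p=K=1$ and $q_1=0$. None of the examples is used in the proof.

\begin{example}[Firm thresholding]
\label{ex:firm}
Fix $0<\alpha<1$ and let $\Theta(t)=\min\{t,(t-\alpha)_+/(1-\alpha)\}$ for $t\ge0$. Then $\Theta^{-1}(u)=\max\{u,\alpha+(1-\alpha)u\}$, so we may take $\cL_\Theta=\alpha$, and $P(1)-P(0)=\alpha/2$. For $0<\rho<2-\alpha$ with $\rho\ne1$, take $X=\sqrt\rho$ and $y=1/\sqrt\rho$. The Fisher information is $\rho$, and
\[
-L(\beta)=\rho\beta^2/2-\beta,\qquad z(\beta)=(1-\rho)\beta+1 .
\]
The start $\beta^{(0)}=1/(\rho-1)$ gives $\beta^{(1)}=0$ and $\beta^{(2)}=1$, so
\[
F(\beta^{(1)})-F(\beta^{(2)})=1-\frac\rho2-\frac\alpha2=\frac C2\,|\beta^{(1)}-\beta^{(2)}|^2>0 .
\]
Thus \eqref{eq:descent} holds with equality, and it fails if $C/2$ is replaced by $C$ or by any other larger number.
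\end{example}

\begin{example}[Hard thresholding]
Let $\Theta(t)=t1_{|t|>1}$, $\cL_\Theta=1$ and $X=y=1/\sqrt2$. Then $\rho=C=1/2$ and $z(\beta)=(\beta+1)/2$. From $\beta^{(0)}=2$ we get $\beta^{(j)}=1+2^{-j}$. No step meets a discontinuity, but the limit $1$ is not a fixed point, since $T(1)=\Theta(1)=0$.
\end{example}

\begin{example}[Group elastic net]
Let every $\Theta_k$ be $\mathrm{sgn}(t)(|t|-\lambda)_+/(1+\eta)$ with $\lambda,\eta\ge0$. Then $\Theta_k^{-1}(u)=\lambda+(1+\eta)u$, and \eqref{eq:slope} holds with $\cL_{\Theta_k}=-\eta$. Negative values appear in \citet{She16} for ungrouped models, whereas Lemma 2 of \citet{She12} is proved using $\cL_\Theta\ge0$. The sign plays no role in our proof, so descent holds for $\rho\le2+\eta$ with any grouping.
\end{example}

\section{Proof Comparison}
\label{sec:comp}

\emph{The surrogate route.} The original proof has three stages. Its Lemma 1 shows that $\vec\Theta$ gives the unique global minimizer of a penalized least-squares problem, at points of continuity. Its Lemma 2 proves quadratic growth around that minimizer, treating zero and nonzero blocks separately and then estimating a double integral. A surrogate function finally transfers the growth bound to $F$.

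The nonzero case there uses the identity $\Theta^{-1}(\Theta(t))=t$, which can fail even for continuous rules. For $\Theta(t)=\min(t,1)+(t-2)_+$, $t\ge0$, one has $\Theta^{-1}(\Theta(3/2))=2$. That argument therefore needs a small repair to cover flat pieces.

\emph{The proximal route.} The shortest alternative we know is to assemble a proof around \citet[Theorem 1]{Hur}. Write $P_\Theta$ for the integral in \eqref{eq:P}. One must
\begin{enumerate}
\item[(a)] show that $\Theta$ is a selection of the proximity operator of $P_\Theta$;
\item[(b)] extend this from scalars to blocks;
\item[(c)] deduce from \eqref{eq:slope} that $P_\Theta(\|\cdot\|_2)$ is weakly convex with the right constant;
\item[(d)] turn proximal optimality into a subgradient inequality.
\end{enumerate}
One then restores $q_k$, which can destroy weak convexity, and repeats the descent calculation with $\rho$ in place of a global Lipschitz constant.

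\emph{The direct route.} Both routes pass from monotonicity to a minimization property, and from there back to an inequality. We omit the middle step. For the one value $t$ being thresholded, we make $\Theta^{-1}(\Theta(t))=t$ true by resetting the inverse at $\Theta(t)$. This preserves monotonicity and changes no integral, and it treats zero blocks, flat pieces and jumps alike. We then subtract the guaranteed slope from the inverse \emph{before} integrating. What remains is to bound the integral of a monotone function by an endpoint value. The single line \eqref{eq:key} thereby replaces both lemmas and the surrogate in the first route, and steps (a)--(d) in the second.

The individual tools are not new. Integration of $\Theta^{-1}$ between two radii, the Cauchy--Schwarz inequality, Lebesgue's theorem and the closing subsequence argument all occur in \citet{She12}. Subtracting a slope is the differentiated form of the usual quadratic shift for weakly convex functions. The reset is an elementary form of filling in the jumps of a monotone graph \citep[Section 24]{Rock}. For proximity operators of weakly convex penalties, the intermediate bound \eqref{eq:pen} appears in \citet[Lemma 3]{Bay16} and \citet{Hur}, and adding it to a Taylor bound is standard.

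\section{Conclusion}
\label{sec:concl}

The convergence theorem for group TISP follows from the monotonicity of the threshold functions, without any variational description of thresholding. The argument covers arbitrary groups and all associated penalties, including the discrete ones. It gives the sharp descent constant and uses continuity only to identify a limit point as a fixed point.

\appendix
\section{Proof of Theorem \ref{thm}}
\label{app}

Because \eqref{eq:slope} is stated almost everywhere, we use Lebesgue's theorem on monotone functions \citep[Chapter 5]{Roy}: a nondecreasing real function $h$ on $[u,v]$ is differentiable almost everywhere, and $h(v)-h(u)\ge\int_u^vh'$.

Put $m=\max(0,1-\max_k\cL_{\Theta_k})$. Then $C=1+m-\rho$, and $(\Theta_k^{-1})'\ge m$ almost everywhere for each $k$.

\medskip
\noindent\emph{Descent.} Write $\bb=\bb^{(j)}$, $\bg=\bb^{(j+1)}$ and $\bz=\bb+\nabla L(\bb)$. Fix $k$ and let
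\[
s=\|\bb_k\|_2,\qquad t=\|\bz_k\|_2,\qquad r=\|\bg_k\|_2=\Theta_k(t).
\]
Since $\Theta_k$ is nondecreasing, $\Theta_k^{-1}(u)\le t$ for $u<r$ and $\Theta_k^{-1}(u)\ge t$ for $u>r$. Resetting the value of $\Theta_k^{-1}$ at $r$ to $t$ therefore gives a nondecreasing function $h\ge0$ on $[0,\infty)$, with $h'\ge m$ almost everywhere. By Lebesgue's theorem $h(u)-mu$ is nondecreasing, and its value at $r$ is $t-mr\ge h(0)\ge0$. Hence
\begin{equation}
\int_r^s(h(u)-mu)\rd u\ \ge\ (t-mr)(s-r)\ \ge\ (\bz_k-m\bg_k)^T(\bb_k-\bg_k).
\label{eq:key}
\end{equation}
The first inequality is monotonicity, and holds for either order of $r$ and $s$. The second is Cauchy--Schwarz: as $\bz_k=t\bz_k^\circ$ and $\bg_k=r\bz_k^\circ$, the right side equals $(t-mr)(\bb_k^T\bz_k^\circ-r)$, and $\bb_k^T\bz_k^\circ\le s$.

By \eqref{eq:P} and $q_k(s)\ge0=q_k(r)$, the integral in \eqref{eq:key} is at most $P_k(s)-P_k(r)+\frac{1-m}2(s^2-r^2)$. Substitute $s^2-r^2=(\bb_k+\bg_k)^T(\bb_k-\bg_k)$ and sum over $k$:
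\begin{align}
\sum_k\big\{P_k(\|\bb_k\|_2)-P_k(\|\bg_k\|_2)\big\}
&\ge\Big(\bz-m\bg-\frac{1-m}2(\bb+\bg)\Big)^T(\bb-\bg)\notag\\
&=\nabla L(\bb)^T(\bb-\bg)+\frac{1+m}2\|\bb-\bg\|_2^2 .
\label{eq:pen}
\end{align}
Taylor's formula on the segment from $\bb$ to $\bg$ gives
\[
L(\bg)-L(\bb)\ge-\nabla L(\bb)^T(\bb-\bg)-\frac\rho2\|\bb-\bg\|_2^2 .
\]
Adding this to \eqref{eq:pen} proves \eqref{eq:descent}.

\medskip
\noindent\emph{Limit points.} Let $C>0$ and $\bb^{(j_l)}\to\bb^*$. We have $P_k\ge P_k(0)$ by \eqref{eq:P}, and $L$ is continuous, so $F(\bb^{(j_l)})$ is bounded below. The nonincreasing sequence $F(\bb^{(j)})$, $j\ge1$, therefore converges, and \eqref{eq:descent} gives $\bb^{(j+1)}-\bb^{(j)}\to\boldsymbol0$. Thus $T(\bb^{(j_l)})=\bb^{(j_l+1)}\to\bb^*$. By the proviso $T$ is continuous at $\bb^*$, so $T(\bb^*)=\bb^*$. \qed

\end{document}
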